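# A Short Proof that the Extended Semidefinite Relaxation is Exact for Tseitin Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Anjos showed that his extended semidefinite relaxation for satisfiability is exact for the Tseitin instances of connected graphs, whichever permutations are used to build it. This paper gives a short, self-contained proof of that theorem. We apply the parallelogram law to the 0/1 functions that record whether a cut has the wrong parity. This replaces the sign computations, the matrix lemma and the case distinction of the original proof. For unsatisfiable Tseitin instances, it also gives a certificate of infeasibility in closed form.

Keywords: *satisfiability, semidefinite programming, Tseitin instances, sums of squares*

## 1. Introduction

This paper concerns proofs of unsatisfiability obtained by semidefinite programming (SDP). An SDP relaxation of a satisfiability (SAT) instance is *exact* if it is feasible precisely when the instance is satisfiable. The top level of the Lasserre hierarchy [8] is always exact, but it has exponential size. Anjos and Vieira [3] gave a direct proof of exactness for the full lifting, based on resolution.

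Partial liftings keep only selected rows and columns of the matrix variable. The Tseitin instances [10], which can be exponentially hard for resolution [11], are a natural test for them. Anjos first treated toroidal grids [1]. He then defined an extended relaxation for arbitrary formulas, of linear size when the clause length is bounded, and proved it exact for the Tseitin instances of all connected graphs [2, Theorem 2].

The proof in [2], the only one we know, has four steps:

1. Cancellation identities for products of clause signs determine one matrix entry per vertex.
2. A lemma of Anjos and Wolkowicz [4] on $3\times3$ positive semidefinite matrices shows that these entries multiply.
3. The resulting signs, which involve the degrees and labels of the vertices, are tracked through the construction.
4. Two cases for the last round are each settled using the degree-sum formula.

We prove the same theorem without computing any of these entries or signs. The clauses at a vertex partition the assignments that violate its parity condition, so no cancellation has to be checked. The rest follows from the identity

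$$(a-b)^2+(a+b)^2=2a^2+2b^2$$

and the fact that $(a-b)^2$ is the exclusive or of two bits $a$ and $b$.

From [2] we keep the plan of adding the clauses at each vertex and following the pairings built into the relaxation. The other ingredients are also familiar. Reading a feasible matrix as a linear functional is the moment, or pseudo-expectation, viewpoint [5, 7, 8], in which $(a-b)^2\le 2a^2+2b^2$ is a standard inequality. Descending through vertex sets whose cuts have the wrong parity is the usual search for a violated Tseitin constraint, used for example by Beame et al. [6, Section 3]. Tseitin instances are also known to have short algebraic refutations over $\pm1$ variables (see e.g. [9]). Our contribution is to combine these ideas into a simpler proof for the relaxation of [2].

Section 2 states the relaxation and Section 3 defines the instances. Section 4 contains the proof, and Section 5 derives the certificate from it.

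We index the variables by a finite set $E$, and encode TRUE as $1$ and FALSE as $-1$. For $T\subseteq E$ let $x_T=\prod_{i\in T}x_i$, so that $x_\emptyset=1$ and $x_Sx_T=x_{S\Delta T}$, where $\Delta$ is symmetric difference. The $2^{|E|}$ monomials $x_T$ span the real functions on $\{\pm1\}^E$, because the indicator of a point $a$ is $\prod_i(1+a_ix_i)/2$. Hence they form a basis.

The *support* $S(C)$ of a clause $C$ is the set of indices of its variables. For $i\in S(C)$, put $s_{C,i}=-1$ if $x_i$ is negated in $C$, and $s_{C,i}=1$ otherwise. The indicator of the assignments that falsify $C$ is

$$f_C=\prod_{i\in S(C)}\frac{1-s_{C,i}x_i}{2}. \tag{1}$$

## 2. The Extended Relaxation of Anjos

Given a formula in conjunctive normal form, let $\mathcal C_0$ be the family of its clause supports, and let $\mathcal P$ be the family of their nonempty subsets.

If $\mathcal C_\mu$ has more than one member, order its members by an arbitrary permutation $\pi_\mu$. Pair the first with the second, the third with the fourth, and so forth. The family $\mathcal C_{\mu+1}$ consists of the symmetric differences of the pairs, together with the unpaired member if there is one. A set that arises twice is listed once. The process ends at a family $\mathcal C_L$ with one member.

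The relaxation asks for a real symmetric matrix $Z$, indexed by $\{\emptyset\}\cup\mathcal P\cup\mathcal C_1\cup\dots\cup\mathcal C_L$, such that

$$\sum_{T\subseteq S(C)}(-1)^{|T|}\Big(\prod_{i\in T}s_{C,i}\Big)Z_{\emptyset,T}=0\quad\text{for every clause }C, \tag{2a}$$

$$Z_{S,T}=Z_{\emptyset,S\Delta T},\qquad Z_{S,S\Delta T}=Z_{\emptyset,T},\qquad Z_{T,S\Delta T}=Z_{\emptyset,S}, \tag{2b}$$

$$Z_{T,T}=1\ \text{ for every index }T,\qquad Z\succeq0. \tag{2c}$$

Here (2b) is imposed when $S$ and $T$ are distinct nonempty subsets of one clause support, and when $S$ and $T$ are paired at some level $\mu\ge0$.

This is relaxation (4) of [2], with the constant in each clause equation written as $Z_{\emptyset,\emptyset}$. The index ranges printed in [2] for the pairing constraints are narrower, evidently by misprint. Both Example 1 and the proof of Theorem 2 there impose these constraints on every pair, as we do.

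## 3. The Tseitin Instances

Let $G=(V,E)$ be a connected loopless graph with at least two vertices, and let $t:V\to\{0,1\}$ be a labelling. There is one variable for each edge. For $U\subseteq V$, the *cut* $\delta(U)$ is the set of edges with exactly one end in $U$. Define a real function on assignments, with values in $\{0,1\}$, by

$$b_U(x)=\Big(\big|\{e\in\delta(U):x_e=1\}\big|+\sum_{v\in U}t(v)\Big)\bmod 2 .$$

We write $\delta(v)$ and $b_v$ when $U=\{v\}$.

The parity condition at $v$ is $b_v=0$. For each assignment to the edges of $\delta(v)$ that violates this condition, take the clause with support $\delta(v)$ that it falsifies. Call the set of these clauses $\Phi_v$. The *Tseitin instance* is the conjunction of the clauses in all the $\Phi_v$. An assignment falsifies exactly one clause of $\Phi_v$ if $b_v=1$, and none otherwise. That is,

$$b_v=\sum_{C\in\Phi_v}f_C. \tag{3}$$

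The monomial $x_{\delta(U)}$ records the parity of the number of TRUE edges in the cut. Thus $b_U=(1\pm x_{\delta(U)})/2$, with a fixed sign that we shall not need to know. For disjoint $A,B\subseteq V$, the definitions give

$$\delta(A\cup B)=\delta(A)\,\Delta\,\delta(B),\qquad b_{A\cup B}=b_A\oplus b_B=(b_A-b_B)^2. \tag{4}$$

Finally, we recall the standard fact that the instance is satisfiable if $\sum_v t(v)$ is even. Split the vertices labelled $1$ into pairs and join each pair by a path. Start with all edges FALSE, and flip the edges of each path in turn. Each path changes the parity only at its two ends, so the final assignment is a model. Since $\delta(V)=\emptyset$, it follows that

$$b_V\equiv1\quad\text{for every unsatisfiable instance.} \tag{5}$$

## 4. Proof of Exactness for the Tseitin Instances

We first restate the pairings in terms of vertex sets.

**Lemma 1.** *For every Tseitin instance and every choice of permutations, there is a binary tree with root $V$ and the singletons as leaves, in which each internal node is the disjoint union of its two children $A$ and $B$. The cut of every node is an index of $Z$, and at each internal node the equations of (2) imply*

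$$Z_{\delta(A),\delta(B)}=Z_{\emptyset,\delta(A\cup B)}. \tag{6}$$

**Proof:** Start with the partition of $V$ into singletons, whose cuts form $\mathcal C_0$. While there are at least three parts, their cuts are distinct, since $\delta(A)=\delta(B)$ would give $\delta(A\cup B)=\emptyset$, contradicting connectivity. The pairing of $\mathcal C_\mu$ is therefore a pairing of the parts. Merge each pair. By (4), the cuts of the new partition form $\mathcal C_{\mu+1}$, and (6) is an equation of (2b). When two parts remain, merge them into $V$. They have the same cut, so both sides of (6) are diagonal entries and equal $1$. ■

**Theorem 1** (Anjos [2])**.** *Fix a Tseitin instance on a connected graph and any choice of the permutations $\pi_\mu$. The instance is unsatisfiable if and only if the relaxation (2) is infeasible.*

**Proof:** If $x$ is a model, then $Z_{S,T}=x_Sx_T$ is feasible.

Conversely, suppose that the instance is unsatisfiable and that $Z$ is feasible. Define a linear functional $\Lambda$ on the real functions on $\{\pm1\}^E$ by setting $\Lambda(x_T)=Z_{\emptyset,T}$ if $T$ is an index of $Z$, and $\Lambda(x_T)=0$ otherwise. Expanding (1) shows that (2a) says $\Lambda(f_C)=0$. So (3) and (5) give

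$$\Lambda(b_v)=0\ \text{ for all }v\in V,\qquad \Lambda(b_V)=1 .$$

Choose an inclusion-minimal node $U$ of the tree with $\Lambda(b_U)>0$. It is not a leaf, and its children $A,B$ satisfy $\Lambda(b_A)\le0$ and $\Lambda(b_B)\le0$. By (4) and the parallelogram law,

$$b_U+(b_A+b_B)^2=2b_A+2b_B. \tag{7}$$

Hence $\Lambda\big((b_A+b_B)^2\big)<0$.

Now write $b_A+b_B=1+\alpha x_{\delta(A)}+\beta x_{\delta(B)}$ with $\alpha,\beta\in\{\pm\frac12\}$. Let $y_U=e_\emptyset+\alpha e_{\delta(A)}+\beta e_{\delta(B)}$, where the $e_T$ are the coordinate vectors. By (6) and the unit diagonal,

$$\begin{aligned}
\Lambda\big((b_A+b_B)^2\big)
&=1+\alpha^2+\beta^2+2\alpha Z_{\emptyset,\delta(A)}+2\beta Z_{\emptyset,\delta(B)}+2\alpha\beta Z_{\emptyset,\delta(U)}\\
&=y_U^{\mathsf T}Zy_U .
\end{aligned} \tag{8}$$

Thus $y_U^{\mathsf T}Zy_U<0$, contradicting $Z\succeq0$. ■

## 5. Concluding Remarks

For an unsatisfiable Tseitin instance, the proof can be collected into one identity. Let $d(U)$ be the depth of the node $U$, with $d(V)=0$. Multiply (7) by $2^{d(U)}$ and sum over the internal nodes $U$, writing $A,B$ for the children of $U$. The terms $b_U$ cancel except at the root and the leaves. By (3) and (5), what remains is

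$$1+\sum_{U}2^{d(U)}(b_A+b_B)^2=\sum_{v\in V}2^{d(\{v\})}\sum_{C\in\Phi_v}f_C. \tag{9}$$

For example, on a triangle with odd label sum in which vertices $1$ and $2$ are merged first, this reads

$$1+(b_{\{1,2\}}+b_3)^2+2(b_1+b_2)^2=4b_1+4b_2+2b_3 .$$

The vector $y_U$ can be defined at every internal node, and (8) uses only the equations of (2). Applying $\Lambda$ to (9) shows that these equations force

$$\operatorname{trace}(WZ)=-1,\qquad\text{where}\quad W=\sum_U2^{d(U)}\,y_Uy_U^{\mathsf T}\succeq0 .$$

This is an explicit certificate of infeasibility. It has $|V|-1$ terms, and each $y_U$ has at most three nonzero entries. The weights are smaller than $2|V|$, because the tree has depth at most $\lceil\log_2|V|\rceil$. In particular, Theorem 1 remains true if $Z\succeq0$ is replaced by the $|V|-1$ linear inequalities $y_U^{\mathsf T}Zy_U\ge0$.

Anjos [2] asks how combinatorial information can be read from a certificate of infeasibility. For Tseitin instances, (9) exhibits one certificate in which every term has a combinatorial meaning. It does not address general formulas, or arbitrary certificates returned by a solver.
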